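# The Exact Value of Sub-sampling for Cubic Regularization with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-free methods compute a Newton or cubically regularized step by reading the data repeatedly, in an order set by a sampling scheme. We determine how accurate this step can be when the Hessian does not fit in memory. The examples are Gaussian vectors in $\mathbb R^d$ with weights of either sign. The algorithm has $o(d^2)$ bits of memory and random access to the data, and is otherwise arbitrary.

For any constant number of epochs, the optimal relative squared error is asymptotically the probability that a random word of geometric length is not a subsequence of the order in which the examples were read. An explicit incremental method attains this error for every fixed order. The lower bound also covers fully adaptive orders once the number of outputs, or of examples per read, exceeds a constant.

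For equal weights, cyclic access is optimal and is up to twice as fast as the Lanczos method, while uniform sampling with replacement is never faster. We deduce a tight worst-case bound of $\Theta(\sqrt\kappa\log(1/\varepsilon))$ epochs, and a memory–access gap for linear regression asked for by Sharan, Sidford and Valiant.

## 1 Introduction

Consider minimizing a possibly non-convex finite sum $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$. Cubic regularization (Nesterov & Polyak, 2006; Cartis et al., 2011) obtains each step by minimizing a model
$$
m(s)=\langle g,s\rangle+\tfrac12\langle s,\nabla^2 f\,s\rangle+\tfrac\sigma3\|s\|^3 .
$$
Kohler & Lucchi (2017) made this cheaper by sub-sampling the Hessian and accessing it only through the Lanczos process. Their approach raises two questions. How often must the data be read if the Hessian is never stored? And how much can the best sampling scheme save?

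Oracle lower bounds do not answer these questions for linear models. A single component Hessian-vector product essentially reveals an example, so one epoch suffices with $d^2$ stored numbers. The obstacle is memory. Streaming lower bounds do not answer them either, since a finite-sum method may revisit any example at any time. Sharan et al. (2019, Section 1.1) posed the random-access problem for linear regression and asked for any nontrivial gap between bounded and unbounded memory.

For Gaussian data we give an exact answer. Let $\omega$ be the sequence of examples read. Draw a word whose letters are random examples and whose length is geometric, with a parameter set by the conditioning. Then
$$
\text{optimal relative squared error}\;\approx\;\mathbb P(\text{the word is not a subsequence of }\omega). \tag{1}
$$

Our contributions are the following.

- We prove the lower bound in (1) for arbitrary algorithms with $o(d^2)$ bits. There is no span assumption, and the memory may hold $d^{1-o(1)}$ complete examples (Theorem 8).
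- We give a method that attains (1) for every fixed order (Theorem 9).
- We evaluate (1) for the standard schemes. On ill-conditioned problems with equal weights, the best speed-ups over Lanczos are $1$ for sampling with replacement, $e-1$ for random reshuffling and $2$ for cyclic access. No order does better (Theorem 10).
- We show that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ epochs are necessary under random access (Theorem 11). We also obtain a superlinear bound for ordinary least squares with no restriction on adaptivity (Theorem 12).

The results have three limitations. They concern one step of the outer method, with the gradient given. The number of epochs and the condition number may grow only as a small power of $\log d$. Finally, for a single output and fully adaptive reads of single examples, we prove only the weaker Theorem 12 and not (1).

## 2 Related work

**Sub-sampled second-order methods.** Sampling conditions for cubic regularization were given by Kohler & Lucchi (2017) and Xu et al. (2020). Oracle lower bounds for finite sums appear in Arjevani & Shamir (2017) and Emmenegger et al. (2021), and matching or nearly matching bounds in Wu et al. (2026) and Zhou (2026). These bounds count derivative queries to components that remain partly hidden. Here a read reveals the entire component.

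**Krylov methods and sampling orders.** Krylov methods are optimal among matrix-vector algorithms for cubic models (Carmon & Duchi, 2018) and linear systems (Braverman et al., 2020; Dereziński et al., 2026). Pedregosa & Scieur (2020) find the best polynomial method for Marchenko–Pastur spectra. Comparisons of sampling orders, such as Recht & Ré (2012) and Gürbüzbalaban et al. (2021), concern particular algorithms. Our method resembles aggregated gradient methods (Le Roux et al., 2012) and sequential message passing (Manoel et al., 2015). Its factor of two recalls the classical comparison of Gauss–Seidel and Jacobi iterations (Young, 1954).

**Memory lower bounds.** For a stream of fresh isotropic examples, Sharan et al. (2019) prove that subquadratic memory requires $\Omega(d\log\log(1/\varepsilon))$ samples at small error $\varepsilon$. OpenAI (2026) obtains $\Omega(d\log(1/\varepsilon))$. Dagan et al. (2019) give other streaming bounds, and Marsden et al. (2022) and Menart et al. (2026) treat convex optimization with first-order oracles. We know of no earlier bound in terms of the condition number for random access to the examples.

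Our proof borrows three ideas. Grouping inputs by the time blocks that read them comes from lower bounds for branching programs (Alon & Maass, 1988; Beame et al., 2001, 2003). The obstruction for words in the wrong order is a form of pointer chasing (Nisan & Wigderson, 1993). The Fock space description of Wishart matrices is standard in free probability (Nica & Speicher, 2006). We connect these through a Gaussian coupling.

## 3 Formulation

### 3.1 Objective function

Let $a_1,\dots,a_n$ be independent $\mathcal N(0,I_d)$ vectors, with $\gamma=d/n\le1$. Let $w_1,\dots,w_n$ be known deterministic weights. They represent second derivatives of the losses and may be negative. Set
$$
H=\frac1n\sum_{i=1}^n w_i\,a_ia_i^\top .
$$
We allow $r\ge1$ outputs, so a step is a matrix $S\in\mathbb R^{d\times r}$. The negative gradient $U$ is known and deterministic, with $U^\top U=I_r/r$. The model is
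$$
m(S)=-\langle U,S\rangle+\tfrac12\langle S,(H-\beta I)S\rangle+\tfrac\sigma3\|S\|^3,\qquad \beta\in\mathbb R,\ \sigma>0. \tag{2}
$$
For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm.

### 3.2 Algorithms

The examples lie in read-only storage, in $N=n/p$ cells of $p$ examples each. An algorithm has a state of $M$ bits and a free random seed. In each step it chooses a cell as a function of its state. It then replaces the state by a function of the old state and the contents of that cell.

These functions are arbitrary measurable maps. They may depend on the step number, the seed and all known parameters. After $\lfloor KN\rfloor$ steps, that is $K>0$ *epochs*, the algorithm outputs a function $\widehat S$ of its state. The *order* $\omega$ lists the examples read, with repetitions.

### 3.3 Exact model minimization

The minimizer of (2) solves a shifted linear system, and in high dimension the shift is essentially deterministic. We parametrize it by $\tau>0$ through the Marchenko–Pastur equation:
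$$
\lambda=\frac1\tau-\frac1n\sum_i\frac{w_i}{1+\gamma\tau w_i},\qquad
v_i=\frac{\sqrt\gamma\,\tau w_i}{1+\gamma\tau w_i},\qquad
\rho=\frac1n\sum_i v_i^2 . \tag{3}
$$
We require $0<\rho<1$ and put $\zeta=\tau/\sqrt{1-\rho}$. Define
$$
S^*=(H+\lambda I)^{-1}U,\qquad \operatorname{err}(S)=\frac{\|S-S^*\|^2}{\|S^*\|^2}.
$$
When $\sigma\zeta=\beta+\lambda$, Lemma 6 shows that $S^*$ is the minimizer of (2) up to a vanishing error.

For *equal weights* $w_i=1$, take $\theta\in(0,1)$ and $\tau=\theta/(\sqrt\gamma-\gamma\theta)$. Then
$$
\lambda=\sqrt\gamma\,(\theta+\theta^{-1})-1-\gamma,\qquad v_i=\theta,\qquad
\rho=\theta^2=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2, \tag{4}
$$
where $\kappa$ is the limiting condition number of $H+\lambda I$. As $\theta$ increases, $\lambda$ decreases from $+\infty$ and $\zeta$ increases from $0$ to $\infty$. Hence every pair $(\beta,\sigma)$, convex or not, corresponds to exactly one $\theta$.

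### 3.4 Approximate model minimization

The following method works with any prescribed order. Each example acts on the progress made since its previous use.

> **Algorithm 1.**
>
> **Input:** an order cut into consecutive blocks, which read the sets of examples $I_1,\dots,I_T$.
>
> 1. Set $S_{-1}=0$ and $S_0=\tau U$.
> 2. For $t=1,\dots,T$, let $t(i)$ be the last block before $t$ that contains $i$, or $-1$ if there is none. Set
> $$S_t=S_{t-1}-\frac1{\sqrt{nd}}\sum_{i\in I_t}v_i\,(a_ia_i^\top-I)\,(S_{t-1}-S_{t(i)}).$$
> 3. Return $S_T$.

The method stores $O(T)$ matrices of size $d\times r$ and uses $O(dr)$ operations per example.

## 4 Theoretical analysis

We state the assumptions, then four lemmas, then the theorems. All proofs are in the Appendix.

### 4.1 Assumptions

Let $k_0$ and $C$ be sufficiently large absolute constants. Fix an integer $k\ge k_0$ and a number $\Lambda\ge\exp(k^C)$.

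**Assumption 1 (Bounded parameters).** Each of $K$, $1/\gamma$, $|w_i|$, $\tau$, $1/\tau$, $|1+\gamma\tau w_i|^{-1}$, $1/\rho$ and $1/(1-\rho)$ is at most $k$.

**Assumption 2 (Limited memory).** We have $dr\le M\le d^2/\Lambda$ and $N\ge\Lambda$.

**Assumption 3 (Access).** At least one of the following holds.

- (a) $pr\ge\Lambda$. The order may then depend on the data in any way.
- (b) For each seed, the algorithm can produce at most $e^{n/\Lambda}$ different orders.

For fixed parameters, $\Lambda$ is a constant independent of $d$. Case (b) allows $p=r=1$. It covers every data-independent scheme, as well as schemes that adapt a few sample sizes and stopping times to the data.

Let $\mathcal G$ be the event $H+\lambda I\succeq I/k$. For equal weights, the smallest eigenvalue tends to $\sqrt\gamma(1-\theta)^2/\theta$. Thus $\mathbb P(\mathcal G)\to1$ as $d\to\infty$, provided $k$ is large enough.

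Call a quantity *moderate* if its absolute value is at most $\exp(k^{O(1)})$, and *negligible* if it is at most $\exp(k^{O(1)})\Lambda^{-1/4}$. The implied constants are absolute and do not depend on $C$. We choose $C$ last, so that every negligible quantity below is at most $e^{-10k}$.

### 4.2 Preliminary results

Fix the seed. Cut the computation into $T$ consecutive blocks of $\lfloor N/k^{21}\rfloor$ reads, the last possibly shorter. The *schedule* is the list $I_1,\dots,I_T$ of sets of examples read in these blocks. For bookkeeping, append fixed sets $I_{T+1},\dots,I_R$ that partition $[n]$. We can arrange that $|I_t|\le n/k^{21}$ for all $t$, and that $R\le3k^{22}$.

Put $x=RN+\sqrt\Lambda$ in case (a) and $x=n/\Lambda+\sqrt\Lambda$ in case (b). In both cases
$$
\#\{\text{possible schedules}\}\cdot e^{-x}\le e^{-\sqrt\Lambda},\qquad x\le2Rn,\qquad \frac{x}{nr}\le\frac{2R}{\sqrt\Lambda}. \tag{5}
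$$

The *signature* of example $i$ is $\{t\le R:i\in I_t\}$. A *class* $c$ consists of all examples with a given signature $\operatorname{sig}(c)$, so there are at most $2^R$ classes. A class word $(c_1,\dots,c_L)$ is

- *separated* if its signatures are pairwise disjoint;
- *reachable* if there are $t_1<\dots<t_L\le T$ with $t_l\in\operatorname{sig}(c_l)$;
- *hidden* if it is separated and not reachable.

A *random word* has independent letters in $[n]$ with law $\pi_i=v_i^2/(n\rho)$. Let $q_L(\omega)$ be the probability that a random word of length $L$ is not a subsequence of $\omega$. The right side of (1) is
$$
\mathcal E(\omega)=\sum_{L\ge1}(1-\rho)\rho^L\,q_L(\omega).
$$

**Lemma 4 (Separation).** For $L\le k^2$, the class word of a random word is separated with probability at least $1-1/k$. If it is separated, it is reachable exactly when the word is a subsequence of $\omega$.

We next describe the geometry of the problem. Equip $\mathbb R^n$ with $\langle f,g\rangle=\frac1n\sum_if_ig_i$. Write $\bar f$ for the mean and $fg$ for the entrywise product. Define
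$$
X(f)=\frac1{\sqrt{nd}}\sum_if_i\,(a_ia_i^\top-I),\qquad\text{so that}\qquad H=\bar wI+\sqrt\gamma\,X(w).
$$
On the Fock space $\mathbb R\Omega\oplus\bigoplus_{L\ge1}(\mathbb R^n)^{\otimes L}$, where $\|\Omega\|=1$, define self-adjoint operators by $\mathsf X(f)\Omega=f$ and
$$
\mathsf X(f)(g\otimes y)=f\otimes g\otimes y+\langle f,g\rangle\,y+\sqrt\gamma\,(fg)\otimes y. \tag{6}
$$
Here $g\in\mathbb R^n$ and $g\otimes\Omega=g$. For a polynomial $Q$ in the matrices $X(f)$, let $\mathsf Q$ be the same polynomial in the $\mathsf X(f)$. Call $Q$ *admissible* if its degree is $k^{O(1)}$, its functions $f$ have moderate entries, and its absolute coefficients have a moderate sum.

**Lemma 5 (Fock model).** For fixed admissible $Q,Q'$, the difference $\langle QU,Q'U\rangle-\langle\mathsf Q\Omega,\mathsf Q'\Omega\rangle$ is negligible with probability at least $1-e^{-x}$.

The counterpart of $S^*$ is $s^*=\tau\sum_{L\ge0}(-1)^Lv^{\otimes L}$, which has norm $\zeta$. For a class word $\mathbf c=(c_1,\dots,c_L)$, put
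$$
z_{\mathbf c}=\tau(-1)^L\,(v1_{c_L})\otimes\dots\otimes(v1_{c_1}),\qquad
Z_{\mathbf c}=\tau(-1)^L\,X(v1_{c_L})\cdots X(v1_{c_1})\,U .
$$
The vectors $z_{\mathbf c}$ are orthogonal, and
$$
s^*=\sum_{\mathbf c}z_{\mathbf c},\qquad \frac{\|z_{\mathbf c}\|^2}{\zeta^2}=(1-\rho)\rho^L\prod_{l=1}^L\pi(c_l). \tag{7}
$$

**Lemma 6 (The minimizer).** There is an admissible $Q_*$ with $\mathsf Q_*\Omega=\tau\sum_{L\le k^3}(-1)^Lv^{\otimes L}$. On $\mathcal G$, outside an event of probability $2e^{-x}$,
$$
\|Q_*U-S^*\|\le e^{-3k},\qquad \big|\|S^*\|-\zeta\big|\le2e^{-3k}.
$$
If also $\sigma\le k$ and $\sigma\zeta=\beta+\lambda$, every global minimizer $S^\circ$ of (2) satisfies $\|S^\circ-S^*\|^2\le e^{-5k}$.

A fixed schedule defines a *frozen run* of the algorithm, in which a request during block $t$ for a cell outside $I_t$ is answered with zeros. The frozen run agrees with the real run whenever the real run has that schedule. The next lemma is the only place where the memory bound is essential.

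**Lemma 7 (Hidden words).** Fix a schedule and a hidden word $\mathbf c$ of length at most $k^2$. With probability at least $1-k^{O(1)}e^{-x}$, the output of the frozen run satisfies $|\langle\widehat S,Z_{\mathbf c}\rangle|\le\eta\|\widehat S\|$ for a negligible $\eta$.

### 4.3 The optimal error

> **Theorem 8 (Lower bound).** Let Assumptions 1–3 hold. On $\mathcal G$, outside an event of probability $e^{-k}$, the output $\widehat S$ and the realized order $\omega$ of any algorithm satisfy
> $$
> \operatorname{err}(\widehat S)\ \ge\ \sum_{L\ge1}(1-\rho)\rho^L\Big(q_L(\omega)-\frac1k\Big)_+-2e^{-k}\ \ge\ \mathcal E(\omega)-\frac2k .
> $$

> **Theorem 9 (Upper bound).** Let Assumption 1 hold and $N\ge\Lambda$. Fix any order $\omega$ of $K$ epochs, and run Algorithm 1 with the blocks of Section 4.2. On $\mathcal G$, outside an event of probability $e^{-k}$,
> $$
> \operatorname{err}(S_T)\le\mathcal E(\omega)+\frac2k .
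> $$
> This holds with $k^{O(1)}dr\log n$ bits of memory.

For fixed parameters and $M=o(d^2)$, we may let $d\to\infty$ and then $k\to\infty$. The two bounds then coincide, which is (1).

### 4.4 Sampling schemes

Let $u_1,u_2,\dots$ be independent and uniform on $[0,1]$. Put $J=\min\{j:u_1+\dots+u_j>K\}$ and $\mathcal E_*(K)=\mathbb E\rho^J$.

> **Theorem 10 (The best scheme).** For equal weights, every order of at most $K$ epochs has $\mathcal E(\omega)\ge\mathcal E_*(K)$. Moreover,
> $$
> e^{-\alpha(K+1)}\le\mathcal E_*(K)\le e^{-\alpha K},\qquad\text{where }\alpha>0\text{ solves }\rho\,\frac{e^\alpha-1}{\alpha}=1 .
> $$
> For $p=1$, fixed $\gamma,\rho$ and integer $K$, the limiting optimal errors are as follows.

| Access | Limiting error | Speed-up as $\kappa\to\infty$ |
|---|---|---|
| Best full-batch Krylov iterate | $\rho^{K+1}$ | $1$ |
| Uniform, with replacement | $\rho\,e^{-(1-\rho)K}$ | $1$ |
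| Random reshuffling | $\rho\big(1-(1-\rho)(e^\rho-1)/\rho\big)^K$ | $e-1$ |
| Cyclic | $\mathcal E_*(K)$ | $2$ |

The last three rows give the limit of $\mathbb E\,\mathcal E(\omega)$. The speed-up is the decay exponent per epoch divided by $\log(1/\rho)$. Since $e^{-(1-\rho)}\ge\rho$, uniform sampling with replacement never beats the best Krylov iterate after a whole number of epochs, however the samples are processed.

### 4.5 Worst-case complexity

> **Theorem 11 (Epoch complexity).** There is an absolute constant $C'$ with the following property. Let $\kappa\ge2$, $\varepsilon\in(0,\frac1{10})$ and $\Lambda=\exp\big((\kappa\log\frac1\varepsilon)^{C'}\big)$. Take $n=d$, equal weights and $\lambda=4/(\kappa-1)$. Under Assumptions 2 and 3, any algorithm that achieves $\operatorname{err}(\widehat S)\le\varepsilon$ with probability at least $\frac12$ needs
> $$
> K\ \ge\ \frac{\log(1/(6\varepsilon))}{4\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}-\frac12 .
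> $$

This instance is a least squares problem with $2d$ examples, since $S^*$ minimizes $\frac1n\sum_i\|S^\top a_i\|^2+\lambda\|S-U/\lambda\|^2$. On any data with condition number $\kappa$, Chebyshev iteration reaches error $\varepsilon$ in $\lceil\log(4/\varepsilon)/(2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1})\rceil$ epochs. The bound is therefore tight up to a factor that tends to $2$ as $\varepsilon\to0$.

The last result does not need Assumption 3.

> **Theorem 12 (One output, unrestricted access).** There are absolute constants $c,\ell_0>0$ such that the following holds for $\ell_0\le\ell\le\sqrt d$. Consider an algorithm with at most $d^2/\ell$ bits that adaptively reads one labeled example at a time. Suppose that on every least squares problem with $2d$ examples in $\mathbb R^d$ and condition number at most $2$, it returns $\hat y$ with $\|\hat y-y^*\|\le d^{-\ell}\|y^*\|$ with probability at least $\frac23$, where $y^*$ is the solution. Then it makes at least $d(\log\ell)^c$ reads in the worst case.

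With unlimited memory, $2d$ reads suffice. This is a gap of the kind requested by Sharan et al. (2019).

## 5 Conclusion

For Gaussian data and subquadratic memory, the value of a sampling scheme is determined by which words it contains as subsequences. This identifies an optimal algorithm for each fixed order and, for equal weights, the optimal order.

It remains open whether (1) holds for fully adaptive access when $p=r=1$. Extending it to polynomially many epochs appears harder. To our knowledge, no time lower bound of that strength is known for general branching programs whose memory exceeds the output size.

## A Appendix

### A.1 Concentration inequalities

Let $A$ be a standard Gaussian matrix with at most $n$ rows and $d\le n$ columns, and let $\nu$ be its law. We use three standard facts (Ledoux, 2001; Pisier, 1986).

**(G1)** For $t\ge0$, $\mathbb P(\|A\|_{\rm op}>2\sqrt n+t)\le e^{-t^2/2}$. By (5), $\|A\|_{\rm op}\le4\sqrt{Rn}$ with probability at least $1-e^{-x}$.

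**(G2)** For locally Lipschitz $F$ and $s\ge2$,
$$
(\mathbb E|F-\mathbb EF|^s)^{1/s}\le\tfrac\pi2\sqrt s\,(\mathbb E\|\nabla F\|^s)^{1/s}.
$$

**(G3)** If $\nu(E)\ge e^{-y}$, then the neighborhood of $E$ of radius $\sqrt{2y}+\sqrt{2x}$ has measure at least $1-e^{-x}$.

We apply (G2) as follows. Suppose that
$$
\|\nabla F(A)\|\le\frac{B}{\sqrt{nr}}\Big(1+\frac{\|A\|_{\rm op}}{\sqrt n}\Big)^j,\qquad B\text{ moderate},\quad j=k^{O(1)}. \tag{8}
$$
Take $s=x$. Then (G1) and Markov's inequality give, with probability at least $1-e^{-x}$,
$$
|F-\mathbb EF|\le5B\sqrt{x/(nr)}\,\big(3+\sqrt{jx/n}\big)^j .
$$
This is negligible by (5).

**Lemma 13 (Coupling).** Let $\nu(\mathcal S)\ge e^{-y}$ and $A\sim\nu(\cdot\mid\mathcal S)$. There is a coupling with $\tilde A\sim\nu$ such that $\|A-\tilde A\|^2\le8(y+x)$ with probability at least $1-e^{-x}$.

*Proof.* Write $E^\delta$ for the closed $\delta$-neighborhood of $E$. Strassen's theorem (1965) states that laws $\mu,\nu$ can be coupled within distance $\delta$, except with probability $\epsilon$, if $\mu(E)\le\nu(E^\delta)+\epsilon$ for all closed $E$.

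Take $\mu=\nu(\cdot\mid\mathcal S)$, $\epsilon=e^{-x}$ and $\delta^2=8(y+x)$. The condition is trivial if $\mu(E)\le e^{-x}$. Otherwise $\nu(E)\ge e^{-y-x}$, and (G3) gives $\nu(E^\delta)\ge1-e^{-x}$. $\square$

### A.2 Preliminary results

**Proof of Lemma 4.** Assumption 1 gives $|v_i|\le k^3$ and $\pi_i\le k^7/n$, so $\pi(I_t)\le k^{-14}$. Two independent letters share a set $I_t$ with probability at most $Rk^{-28}\le3k^{-6}$. There are at most $k^4/2$ pairs, which proves the first claim.

A reachable class word gives a subsequence. Conversely, the letters of a separated word never share a block. Any embedding in $\omega$ therefore uses strictly increasing blocks. $\square$

**Proof of Lemma 5.** The polynomial $P=Q^\top Q'$ is admissible. Let $F=\langle U,PU\rangle$, viewed as a function of the data matrix $A$.

*Concentration.* To first order, a perturbation $\delta A$ changes $X(f)$ by a matrix $\delta X$ with
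$$
\|\delta X\|\le2\|f\|_\infty\|A\|_{\rm op}\|\delta A\|/\sqrt{nd}.
$$
Since $\|U\|=1$ and $\|U\|_{\rm op}=r^{-1/2}$, for any matrices $P_1,P_2$ we have
$$
|\langle U,P_1\,\delta X\,P_2U\rangle|\le\|P_1\|_{\rm op}\|P_2\|_{\rm op}\|\delta X\|/\sqrt r .
$$
Hence $F$ satisfies (8).

*Mean.* Rotation invariance gives $\mathbb EF=\frac1d\mathbb E\operatorname{tr}P$. Rewrite $P$ in terms of
$$
H(f)=\bar fI+\sqrt\gamma X(f)=\tfrac1n\textstyle\sum_if_ia_ia_i^\top .
$$
The coefficients remain moderate.

Wick's formula expands $\frac1d\mathbb E\operatorname{tr}H(f_1)\cdots H(f_D)$ into $(2D-1)!!$ pairings. A pairing partitions the $D$ factors into $b$ groups $V$, each with a common example index, and has $b'$ free coordinate indices. It contributes
$$
d^{\,b+b'-D-1}\prod_V\gamma^{|V|-1}\,\overline{\textstyle\prod_{j\in V}f_j}.
$$
By the standard genus expansion for Wishart matrices, $b+b'\le D+1$, and the pairings with equality correspond bijectively to non-crossing partitions. Up to a moderate multiple of $1/d$, the mean is therefore the sum of the displayed products over non-crossing partitions.

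The same sum is the vacuum moment of the operators $\bar f_j+\sqrt\gamma\,\mathsf X(f_j)$. Indeed, (6) is a sum of creation, annihilation and gauge operators, and the free cumulants of these operators are $\gamma^{|V|-1}\overline{\prod_{j\in V}f_j}$ (Nica & Speicher, 2006, Lecture 13). Finally, $d\ge n/k\ge\Lambda/k$, so the error is negligible. $\square$

**Proof of Lemma 6.** Equation (3) gives
$$
\lambda+\bar w-\sqrt\gamma\langle w,v\rangle=1/\tau,\qquad v/\tau+\gamma wv=\sqrt\gamma\,w .
$$
Let $\mathsf H=\bar w+\sqrt\gamma\,\mathsf X(w)$. By (6), the component of $(\mathsf H+\lambda)s^*$ at level $0$ is $\Omega$. At level $L\ge1$ it is
$$
\tau(-1)^L\big(v/\tau+\gamma wv-\sqrt\gamma\,w\big)\otimes v^{\otimes(L-1)}=0 .
$$
Thus $(\mathsf H+\lambda)s^*=\Omega$.

Solve (6) for $f\otimes g\otimes y$ and recurse. This writes $v^{\otimes L}$ as a polynomial of at most $3^L$ terms in the operators $\mathsf X(v^j)$, $j\le L$, applied to $\Omega$. Summing over $L\le k^3$ gives an admissible $Q_*$.

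We have $\|\mathsf Q_*\Omega-s^*\|\le\zeta e^{-k^2/2}$ and $\|\mathsf H+\lambda\|_{\rm op}\le k^{O(1)}$. Apply Lemma 5 to the squared norms of $(H+\lambda I)Q_*U-U$ and of $Q_*U$. It shows that
$$
\|(H+\lambda I)Q_*U-U\|\le e^{-4k},\qquad \big|\|Q_*U\|-\zeta\big|\le e^{-4k}.
$$
On $\mathcal G$, the first two claims follow.

If $\sigma\zeta=\beta+\lambda$, then up to an additive constant
$$
m(S)=\tfrac12\langle S-S^*,(H+\lambda I)(S-S^*)\rangle+\tfrac\sigma3(\|S\|-\zeta)^2\big(\|S\|+\tfrac\zeta2\big).
$$
Both terms are non-negative. So $m(S^\circ)\le m(S^*)$ gives $\|S^\circ-S^*\|^2\le k^{O(1)}e^{-6k}\le e^{-5k}$. $\square$

**Proof of Lemma 7.** The classes $c_1,\dots,c_L$ are distinct, because their signatures are non-empty and disjoint. Fix all examples outside these classes. Let $A_l$ be the matrix of examples in $c_l$, and put
$$
X_l=X(v1_{c_l}),\qquad Y_0=U,\qquad Y_l=X_lY_{l-1}.
$$
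Let $b=17k^4R$. If $\|A_l\|_{\rm op}\le4\sqrt{Rn}$, then $\|X_l\|_{\rm op}\le b$.

*Product structure.* Let $\Pi_t$ list the states of the frozen run after blocks $1,\dots,t$. It takes at most $2^{RM}$ values. Each block depends on at most one of the matrices $A_l$. Hence each value of $\Pi_t$ corresponds to a product set $\mathcal S_1\times\dots\times\mathcal S_L$. The set $\mathcal S_l$ is determined by the states just before and after the blocks in $\operatorname{sig}(c_l)\cap[t]$.

Put $t_0=0$. Let $t_l$ be the first element of $\operatorname{sig}(c_l)\cap[T]$ after $t_{l-1}$, or $T+1$ if there is none. Since the word is not reachable, $t_L=T+1$.

Set $q=2(RM+2x)/d$. Assumption 2 and (5) give $q\ge r$ and $q/d\le10Rk/\Lambda$.

*Claim.* Let $P$ be a $d\times d$ matrix that is a function of $\Pi_{t_l-1}$, of $A_{l+1},\dots,A_L$, and of auxiliary randomness independent of the data. Suppose $\|P\|_{\rm op}\le1$ and $\|P\|^2\le q$. Then
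$$
\mathbb P(\|PY_l\|>\eta_l)\le l(L+5)e^{-x},
$$
where $\eta_0=0$ and $\eta_l=\eta'+2b\,\eta_{l-1}$ for a negligible $\eta'$.

We prove the claim by induction on $l\ge1$, in three steps.

*Step 1: coupling.* Condition on $\Pi_{t_l-1}$, on all $A_j$ with $j\ne l$, and on the auxiliary randomness. Then $P$ and $Y_{l-1}$ are fixed, and $A_l\sim\nu(\cdot\mid\mathcal S_l)$.

Each transcript has probability at most $\nu(\mathcal S_l)$. Therefore $\nu(\mathcal S_l)\ge2^{-RM}e^{-x}$ except with probability $e^{-x}$. Using fresh randomness, draw $\tilde A$ from $A_l$ by the coupling of Lemma 13 for $\mathcal S_l$. If $\mathcal S_l$ is too small, draw $\tilde A$ independently. In either case $\tilde A$ is standard Gaussian and independent of everything conditioned on.

Let $\tilde X$ be $X_l$ with $A_l$ replaced by $\tilde A$, and put $\Delta=X_l-\tilde X$. Then
$$
\|PY_l\|\le\|P\tilde XY_{l-1}\|+\|\Delta Y_{l-1}\|. \tag{9}
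$$
For $l=1$, no block before $t_1$ reads $c_1$. We then take $\tilde A=A_1$, so that $\Delta=0$.

*Step 2: the Gaussian term.* By (G1), except with probability $Le^{-x}$,
$$
\|Y_{l-1}\|\le b^{l-1},\qquad \|Y_{l-1}\|_{\rm op}\le b^{l-1}/\sqrt r .
$$
For a standard Gaussian vector $a$ and a fixed vector $y$,
$$
\mathbb E\|P(aa^\top-I)y\|^2=\|P\|^2\|y\|^2+\|Py\|^2 .
$$
The summands of $\tilde X$ are independent and centered, and $\frac1n\sum_iv_i^2\le1$. Hence
$$
\mathbb E\|P\tilde XY_{l-1}\|^2\le(2q/d)\,\|Y_{l-1}\|^2 .
$$
The function $\tilde A\mapsto\|P\tilde XY_{l-1}\|$ thus has negligible mean. It also satisfies (8), by the bound on $\|Y_{l-1}\|_{\rm op}$. So it is at most a negligible $\eta'$, except with probability $e^{-x}$.

*Step 3: the remainder.* Let $l\ge2$. Let $\mathcal B$ be the event that
$$
\|A_l\|_{\rm op},\ \|\tilde A\|_{\rm op}\le4\sqrt{Rn}\qquad\text{and}\qquad\|A_l-\tilde A\|^2\le8(RM+2x).
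$$
It fails with probability at most $4e^{-x}$. On $\mathcal B$ we have $\|\Delta\|_{\rm op}\le2b$ and $\|\Delta\|\le b\|A_l-\tilde A\|/\sqrt n$. Thus $P'=1_{\mathcal B}\,\Delta/(2b)$ satisfies $\|P'\|_{\rm op}\le1$ and $\|P'\|^2\le q$.

No block $t$ with $t_{l-1}\le t<t_l$ reads $c_l$. For $t=t_{l-1}$ this follows from separation, and for the others from the definition of $t_l$. Hence $\mathcal S_l$ is already determined by $\Pi_{t_{l-1}-1}$.

It follows that $P'$ is a function of $\Pi_{t_{l-1}-1}$, of $A_l$ and of the fresh randomness. The claim for $l-1$ therefore applies to $P'$. It bounds the second term of (9) by $2b\,\eta_{l-1}$ on $\mathcal B$. Adding the failure probabilities proves the claim.

*Conclusion.* The output is a function of $\Pi_T=\Pi_{t_L-1}$. Apply the claim with $l=L$ to the projector $P$ onto the column space of $\widehat S$, whose rank is at most $r\le q$. This gives $|\langle\widehat S,Z_{\mathbf c}\rangle|\le\tau\eta_L\|\widehat S\|$, and $\tau\eta_L\le\tau L(2b)^L\eta'$ is negligible. $\square$

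### A.3 The optimal error

**Proof of Theorem 8.** Fix the seed. For each possible schedule, let $z$ and $Z$ be the sums of $z_{\mathbf c}$ and $Z_{\mathbf c}$ over its hidden words of length at most $k^2$. There are moderately many such words.

Consecutive classes in a hidden word are disjoint, so the last two terms of (6) vanish when its operators are applied in turn. Thus $Z=QU$ for an admissible $Q$ with $\mathsf Q\Omega=z$. By (7), also $\langle z,\mathsf Q_*\Omega\rangle=\|z\|^2$.

Apply Lemma 6 once, and Lemmas 5 and 7 to every possible schedule. By (5), the total failure probability is a moderate multiple of $e^{-\sqrt\Lambda}$, which is at most $e^{-k}$. Outside this event, the conclusions hold in particular for the realized schedule, whose frozen run is the real run. Hence
$$
\|Z\|^2-\|z\|^2\qquad\text{and}\qquad\langle Z,Q_*U\rangle-\|z\|^2
$$
are negligible, and $|\langle Z,\widehat S\rangle|$ is a negligible multiple of $\|\widehat S\|$.

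We may assume $\|\widehat S\|\le2\|S^*\|$, since otherwise $\operatorname{err}(\widehat S)\ge1$. On $\mathcal G$,
$$
\|\widehat S-S^*\|^2\ \ge\ 2\langle Z,S^*-\widehat S\rangle-\|Z\|^2\ \ge\ \|z\|^2-e^{-2k}.
$$
Lemma 6 and $\zeta\ge1/k$ now give $\operatorname{err}(\widehat S)\ge\|z\|^2/\zeta^2-e^{-k}$. By (7) and Lemma 4,
$$
\frac{\|z\|^2}{\zeta^2}\ge\sum_{L=1}^{k^2}(1-\rho)\rho^L\Big(q_L(\omega)-\frac1k\Big)_+ .
$$
The terms with $L>k^2$ sum to at most $\rho^{k^2}\le e^{-k}$. $\square$

**Proof of Theorem 9.** Take $x$ as in case (b). Lemmas 4–6 do not use the memory bound.

In block $t$, the time $t(i)$ depends only on the class $c$ of $i$; write it as $t(c)$. So $S_T=QU$ for an admissible $Q$ of degree at most $T$. In the Fock space, the increments of the iteration are $y_0=\tau\Omega$ and
$$
y_t=-\sum_{c\subseteq I_t}\mathsf X(v1_c)\sum_{t(c)<s<t}y_s .
$$

For a class word, define the greedy times $t_l$ as in the proof of Lemma 7. We claim that for $t\ge1$, $y_t$ is the sum of $z_{\mathbf c}$ over the words with $t_L=t$ and with $t_{l-1}\notin\operatorname{sig}(c_l)$ for all $l$.

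Assume this for earlier times, and let $t(c)<s<t$. Block $s$ does not read $c$, so no word in $y_s$ ends in $c$. By (6), $-\mathsf X(v1_c)$ simply appends $c$ to each such word. Moreover, $t(c)<s<t$ says exactly that $s\notin\operatorname{sig}(c)$ and that $t$ is the first block after $s$ to read $c$. This proves the claim.

Thus $\mathsf Q\Omega$ is a sum of distinct $z_{\mathbf c}$. It includes the empty word and every separated reachable word. By (7) and Lemma 4,
$$
\|\mathsf Q\Omega-s^*\|^2/\zeta^2\le\mathcal E(\omega)+1/k+e^{-k}.
$$
Lemma 5 applied to $Q-Q_*$, together with Lemma 6, gives the error bound.

On the event in (G1), the method makes $T$ linear updates of moderate norm. Rounding all partial sums to $k^{O(1)}+O(\log n)$ bits therefore changes the output negligibly. $\square$

### A.4 Sampling schemes

**Proof of Theorem 10.** Match an infinite sequence of independent uniform letters greedily against $\omega$. Let $J_\omega$ be the index of the first unmatched letter. Then $q_L(\omega)=\mathbb P(J_\omega\le L)$ and $\mathcal E(\omega)=\mathbb E\rho^{J_\omega}$.

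*Any order.* From any position, the next occurrences of distinct letters lie at distinct distances, or do not exist. Given the past, each waiting time therefore stochastically dominates $\lceil nu_j\rceil$. Hence
$$
q_L(\omega)\ge\mathbb P(u_1+\dots+u_L>K), \tag{10}
$$
and $\mathcal E(\omega)\ge\mathcal E_*(K)$.

*Cyclic order.* The waiting times are independent with exactly the law of $\lceil nu_j\rceil$, so $\mathcal E(\omega)\to\mathcal E_*(K)$.

The process $\rho^je^{\alpha(u_1+\dots+u_j)}$ is a martingale, bounded up to time $J$. At that time the sum lies in $(K,K+1]$. Optional stopping gives the two exponential bounds. As $\rho\to1$, we have $\alpha\to0$ and $\log(1/\rho)=\alpha/2+O(\alpha^2)$.

*With replacement.* Each read matches the awaited letter with probability $1/n$, independently of the past. So $J_\omega-1$ converges to a Poisson variable with mean $K$.

*Random reshuffling.* In a fresh permutation, the positions of the awaited letter and its successors are independent and uniform. An epoch therefore matches at least $j$ letters with probability $\binom nj n^{-j}\to1/j!$, independently of earlier epochs. The limiting generating function of the number matched is
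$$
1-(1-\rho)\sum_{j\ge1}\frac{\rho^{j-1}}{j!}=1-\frac{(1-\rho)(e^\rho-1)}{\rho}.
$$

*Krylov iterates.* By (6), the vectors $\mathsf H^l\Omega$ with $l\le K$ form a basis of the span of the $v^{\otimes l}$ with $l\le K$. The squared distance of $s^*$ from this span is $\rho^{K+1}\zeta^2$. Lemmas 5 and 6 transfer this to the matrices.

The remaining speed-ups follow by expanding at $\rho=1$. $\square$

### A.5 Worst-case complexity

By symmetry, the right side of (10) is at least $\frac12$ when $L\ge2K$. For equal weights, Theorem 8 therefore gives
$$
\operatorname{err}(\widehat S)\ge\tfrac13\rho^{2K+1}-2e^{-k}. \tag{11}
$$

**Proof of Theorem 11.** With $\gamma=1$, equation (4) gives $\lambda=4/(\kappa-1)$. Suppose $K$ is below the stated bound, so that $\rho^{2K+1}>6\varepsilon$.

Take $k=\lceil k_0(\kappa\log\frac1\varepsilon)^2\rceil$. Then Assumption 1 holds, $\mathcal G$ holds surely, and $2e^{-k}\le\varepsilon$. For $C'$ large, also $\Lambda\ge\exp(k^C)$. By (11), $\operatorname{err}(\widehat S)>\varepsilon$ with probability at least $1-e^{-k}>\frac12$. $\square$

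**Proof of Theorem 12.** We encode many right-hand sides in the digits of one.

Let $k$ be the largest integer with $\Lambda:=\lceil\exp(k^C)\rceil\le\sqrt\ell$. Consider our problem with $n=d$, equal weights, $\theta=\lambda=\frac12$, $p=1$, $r=\Lambda$ and $U=[e_1,\dots,e_r]/\sqrt r$. Assumptions 2 and 3(a) hold with $M=\lfloor d^2/\Lambda\rfloor$.

Let $\tilde a_i$ be the integer vector nearest to $d\,a_i$, and put $B=\sum_i\tilde a_i\tilde a_i^\top$. By (G1), with probability at least $1-e^{-d/2}$,
$$
\|H\|_{\rm op}\le9,\qquad \|B/d^3-H\|_{\rm op}\le4/\sqrt d .
$$
Work on this event. Put $D=k^2$, $\xi=d^{5D}$ and $u=\sum_{j=1}^r\xi^{-j}e_j$. Then $\|B\|_{\rm op}^{l}\le\xi/16$ for all $l\le D+1$.

Run the given algorithm on
$$
\min_y\ \xi^{-r}\sum_{i=1}^d\langle\tilde a_i,y\rangle^2+\|y-u\|^2 .
$$
This problem has $2d$ examples and condition number at most $2$. Each of its reads can be simulated by at most one read of the original data.

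Its solution $y^*=(I+\xi^{-r}B)^{-1}u$ has norm at most $1$. Expanding the inverse gives
$$
\xi^{r(D+1)}y^*=\sum_{l=0}^D\sum_{j=1}^r(-1)^l\,\xi^{\,r(D+1-l)-j}\,B^le_j+h,\qquad\|h\|\le\tfrac14 .
$$
The double sum is an integer vector. Since $\ell\ge5Dr(D+1)+1$, rounding $\xi^{r(D+1)}\hat y$ recovers it exactly. Its exponents are distinct and its coefficients have absolute value at most $\xi/16$. Its balanced base-$\xi$ digits therefore give $B^lU$ for every $l\le D$.

Now output
$$
\widehat S=\frac1{10}\sum_{l=0}^D\Big(I-\frac{B/d^3+I/2}{10}\Big)^lU .
$$
We have $\|\widehat S-S^*\|\le2(0.95)^D+16/\sqrt d$ and $\|S^*\|\ge\frac1{10}$. So $\operatorname{err}(\widehat S)\le e^{-k}$ with probability at least $\frac12$.

If the algorithm made at most $kd/10$ reads, this would contradict (11) with $\rho=\frac14$ and $K=k/10$. Finally, $k/10\ge(\log\ell)^c$ for suitable $c$ and $\ell_0$. $\square$
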